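# What Bandit Algorithms Can and Can't Do When the Horizon Is a Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubling tricks remove the need to know the horizon of a bandit problem, at the cost of a constant factor in the minimax regret. We determine what any method must pay when the experiment can be stopped in the light of the data. For $K$ arms with oblivious rewards in $[0,1]$, consider guarantees $R_\tau\le c\,\mathbb E\sqrt{K\tau}+C$ that hold at all bounded stopping times $\tau$. We prove that the best constant $c$ tends to exactly $1$ as $K\to\infty$. If a bound $T$ on $\mathbb E\tau$ is known, the minimax regret is asymptotically $\sqrt{KT/2}$, for stochastic and adversarial rewards alike. Both results come from a family of regret curves for which we prove matching upper and lower bounds. The upper bounds also halve the best published constants for deterministic horizons. They are attained by a slow doubling trick that remembers a list of arms and explores with branching processes.

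**Keywords:** Multi-Armed Bandits; Anytime Algorithms; Optional Stopping; Minimax Regret; Doubling Trick.

## 1. Introduction

The length of a bandit experiment is often unknown, and it often depends on the experiment itself. A clinical trial ends once a treatment is shown to work, and an A/B test is closed when its result becomes significant. A guarantee for each fixed horizon does not by itself cover these cases.

Formally, arm $k\in\{1,\dots,K\}$ has a reward stream $(y_{k,t})_{t\ge1}$ in $[0,1]$. The streams are *oblivious*: they are fixed, or drawn independently of the algorithm's randomization. Stochastic bandits are a special case. In round $t$, the algorithm plays $A(t)$ and observes only $r(t)=y_{A(t),t}$. The horizon is a bounded stopping time $\tau$. The decision to stop may use the streams and everything the algorithm has done so far, including its random draws. The (pseudo-)regret is

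$$R_\tau=\max_kR_\tau(k),\qquad R_\tau(k)=\mathbb E\sum_{t\le\tau}\bigl(y_{k,t}-r(t)\bigr).$$

For a known horizon $T$, the minimax regret is of order $\sqrt{KT}$ [1, 2]. To our knowledge, the best published upper bound has leading term $\sqrt{2KT}$ [13, 16]. For an unknown deterministic horizon it is $2\sqrt{KT}$, attained by Tsallis-INF [17]. Besson and Kaufmann [4] show that a geometric doubling trick conserves any $\sqrt T$ bound with a loss of about $3.33$. Their lower bounds concern restart schemes, which leaves open how much of this price is due to restarting and how much is unavoidable.

We answer this question for stopping times and many arms. Let $c_K$ be the infimum of the numbers $c$ for which some algorithm and some finite $C$ satisfy

$$R_\tau\le c\,\mathbb E\sqrt{K\tau}+C\quad\text{for all oblivious streams and all bounded stopping times }\tau .$$

Our main result is

$$\boxed{\lim_{K\to\infty}c_K=1.}$$

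We also show that a known horizon permits the constant $1/\sqrt2$. Optional stopping therefore costs a factor of at least $\sqrt2$ in the limit, whatever the algorithm.

Section 2 introduces our doubling trick. Section 3 gives the matching bounds, and Section 4 constructs the algorithm used in each epoch. The remaining proofs are in the appendix.

## 2. A Doubling Trick with Memory

**Definition 1 (Profile).** A *profile* is a positive sequence $(v(t))_{t\ge0}$ such that $0\le v(t+1)-v(t)\le K/(8v(t))$. Its regret curve is

$$\varphi_v(t)=v(t)+\psi_v(t),\qquad \psi_v(t)=\sum_{s=0}^{t-1}\frac{K}{8v(s)}.$$

Here $v(t)$ is the regret we accept before a good arm is noticed, and $\psi_v$ is the cost of looking for it.

The base algorithm $\mathrm{BP}(n,I)$, for "branch and promote", runs for $n$ rounds. It starts from a set $I$ of *incumbent* arms and may *promote* further arms to this status. It uses two constants $\delta$ and $\kappa$.

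**Algorithm 1.** *Input: a profile $v$ and $\varepsilon\in(0,1)$.*

Set $\theta=\varepsilon/19$, $\kappa=\theta^{-1/2}$, $m=\lceil\theta^{-2}\rceil$ and $T_0=0$. Choose $\delta\le1/20$ with $50\sqrt\delta\le\theta^2/8$ and $m2^m\le1/(2\delta)$. For $i=0,1,\dots$:

1. Let $n_i=\lceil\theta v(T_i)^2/K\rceil$ and $T_{i+1}=T_i+n_i$.
2. Let $I_i$ be the set of arms promoted in the previous $m$ epochs.
3. Run a fresh copy of $\mathrm{BP}(n_i,I_i)$ in rounds $T_i+1,\dots,T_{i+1}$.

A square-root profile gives geometric epochs with ratio close to $1$, and a constant profile gives epochs of equal length. Both schedules perform badly with full restarts [4].

**Related work.** Luo and Schapire [14] study horizons chosen by an adversary under full information. Harvey et al. [8] find the exact anytime constant for two experts. The trade-off between regret $v$ against a general arm and $Kn/v$ against a favoured one is known up to constants [12]. Randomly started searches are used for switching bandits in [3], and Zhang [15] exploits obliviousness in that problem.

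Our construction borrows several ideas:

- The weights form a discrete Feller branching diffusion with immigration [5]. The immigration term resembles the sharing step of EXP3.S [2], and rewards are centred at $1/2$ as in [16].
- The auxiliary learners combine INF [1] with sleeping experts [6].
- The total weight is tracked by randomized reports, as in distributed counting [9]. Arms that affect this count are removed, in the spirit of [10].
- Lemma 8 uses the last-passage argument behind the ballot theorem. The lower bound uses a standard change of measure [7, 11].

**Elements of regret analysis.** The upper bounds rest on the following estimate for one epoch, proved in Section 4.

**Proposition 2.** *Fix $\delta\in(0,1/20]$ and $\kappa\ge1$. Let $K$ and $n/K$ be large enough, depending only on $\delta$ and $\kappa$, and put $V=\sqrt{Kn}$ and $v=\kappa V$. For all streams, every set $I$, every arm $k$ and every stopping time $\tau\le n$, the algorithm $\mathrm{BP}(n,I)$ satisfies*

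$$R_\tau(k)\le v\,\mathbb P(E)+\frac{Kn}{8v}+50\sqrt\delta\,v+\frac{V}{\delta^3K}\Bigl(|I|-\frac{\mathbb EJ}{2\delta}\Bigr).$$

*Here $J$ is the number of promotions up to round $\tau$. The event $E$ is that $k\notin I$ and either $k$ is promoted by round $\tau$ or $\tau<n$.*

The last term says that a promotion earns more than it costs to keep an incumbent for many epochs.

## 3. What Can and Can't Be Guaranteed at a Stopping Time

### 3.1 A Regret Upper Bound

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $K\ge C_\varepsilon$ and $v$ is a profile with $v(0)\ge C_\varepsilon K$, then Algorithm 1 satisfies*

$$R_\tau\le(1+\varepsilon)\,\mathbb E\varphi_v(\tau)$$

*for all oblivious streams and all bounded stopping times.*

### 3.2 A Matching Regret Lower Bound

**Theorem 4.** *For $C_\varepsilon$ large enough, and under the same conditions on $K$ and $v$, every algorithm admits Bernoulli streams and a bounded stopping time for which*

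$$R_\tau>(1-\varepsilon)\,\mathbb E\varphi_v(\tau).$$

*The stopping time depends only on the observed arms and rewards.*

Thus no curve $\varphi_v$ can be improved by a constant factor. The square-root and constant profiles give the results announced above (see Appendix A.1).

**Corollary 5.**

1. *We have $c_K\to1$. For $K\ge C_\varepsilon$, one algorithm satisfies $R_\tau\le(1+\varepsilon)(\mathbb E\sqrt{K\tau}+C_\varepsilon K)$ at all bounded stopping times.*
2. *Suppose the algorithm knows only that $\mathbb E\tau\le T$. As $K$ and $T/K$ tend to infinity, the minimax regret is $(1+o(1))\sqrt{KT/2}$, both over oblivious streams and over stochastic Bernoulli bandits.*
3. *In the same regime, the minimax regret over oblivious streams with a known deterministic horizon $T$ lies between $(1/2-o(1))\sqrt{KT}$ and $(1+o(1))\sqrt{KT/2}$.*

### 3.3 Proof of Theorem 3

Fix an arm $k$ and condition on the streams. Put $V_i=\sqrt{Kn_i}$ and $v_i=\kappa V_i$, so that $Kn_i/(8v_i)=\theta v_i/8$. For large $C_\varepsilon$, Proposition 2 applies in every epoch, and $v(T_i)\le v_i\le(1+\theta)v(T_i)$. Definition 1 gives $v(T_{i+1})\le v(T_i)+Kn_i/(8v(T_i))\le(1+\theta)v_i$. Hence

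$$v_i\le v_{i+1}\le2v_i,\qquad \psi_v(T_{i+1})-\psi_v(T_i)\ge\frac{\theta v_i}{8(1+\theta)}.\tag{1}$$

On $\{\tau>T_i\}$, apply Proposition 2 conditionally on the past, with the stopping time $(\tau-T_i)\wedge n_i$. Write $E_i$ and $J_i$ for its event and its number of promotions. Summing over epochs gives

$$R_\tau(k)\le\mathbb E\sum_{i:\,T_i<\tau}\Bigl[v_i\mathbf 1_{E_i}+(1+\theta)\frac{\theta v_i}8+\frac{V_i}{\delta^3K}\Bigl(|I_i|-\frac{J_i}{2\delta}\Bigr)\Bigr].$$

We bound the three sums on each sample path.

Suppose that $E_i$ and $E_j$ both occur, with $i<j$. Then epoch $i$ was completed, so $k$ was promoted in it, and therefore $j>i+m$. Every occurrence but the last is thus followed by its own block of $m$ complete epochs. By (1), $\psi_v$ grows by at least $v_i/(16\theta)$ on that block. The first sum is at most $16\theta\psi_v(\tau)+(1+\theta)v(\tau)$.

By (1), and treating the last epoch separately, the second sum is at most $(1+\theta)^2\psi_v(\tau)+\theta v(\tau)$.

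A promotion in epoch $i$ contributes at most $m2^mV_i$ to $\sum_jV_j|I_j|$. The third sum is therefore nonpositive.

The total is at most $(1+19\theta)\varphi_v(\tau)$. ∎

### 3.4 Proof of Theorem 4

Fix gaps $\Delta_1,\dots,\Delta_N\in(0,1/4]$ and put $h_t=2\Delta_t^2/K$. Under $\mathbb P_0$, all rewards are independent Bernoulli variables with mean $1/2$. Under $\mathbb P_k$, arm $k$ instead has mean $1/2+\Delta_t$ in round $t\le N$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_1,\dots,\mathbb P_K$. We stop as soon as there is strong evidence for some arm:

$$L_k(t)=\prod_{s\le t:\,A(s)=k}\bigl(1+2\Delta_s(2r(s)-1)\bigr),\qquad \tau^*=N\wedge\min\{t:\max_kL_k(t)\ge K^2\}.$$

**Lemma 6.** *Suppose that $\sum_{t\le N}h_t$ stays bounded while $K\to\infty$ and $\max_t\Delta_t\to0$. Then, uniformly over algorithms and $t\le N$,*

$$\bar{\mathbb P}(\tau^*\ge t)\ge(1-o(1))\exp\Bigl(-\sum_{s<t}h_s\Bigr).$$

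*Moreover, under $\mathbb P_k$, every stopping time $\tau\le\tau^*$ satisfies*

$$R_\tau(k)\ge\mathbb E_k\sum_{t\le\tau}\Delta_t-\frac{\log(2K^2)}{2\min_t\Delta_t}.$$

*Proof.* Each $L_k$ is a nonnegative $\mathbb P_0$-martingale, so $p:=\mathbb P_0(\tau^*\ge t)\ge1-1/K$. Put $q=\bar{\mathbb P}(\tau^*\ge t)$. Data processing, convexity and the chain rule, applied to the first $t-1$ rounds, give

$$\mathrm{kl}(p,q)\le\frac1K\sum_{s<t}\mathrm{kl}\bigl(\tfrac12,\tfrac12+\Delta_s\bigr)=\sum_{s<t}h_s+o(1).$$

The left side is at least $p\log(1/q)$ minus the binary entropy of $p$. This proves the first claim.

Optional stopping and Pinsker's inequality give

$$\mathbb E_k\sum_{t\le\tau}2\Delta_t^2\,\mathbf 1\{A(t)=k\}\le\mathbb E_k\log L_k(\tau)\le\log(2K^2).$$

The second claim follows, because $R_\tau(k)=\mathbb E_k\sum_{t\le\tau}\Delta_t\mathbf 1\{A(t)\ne k\}$. ∎

In the rest of the proof, $o(1)$ refers to $C_\varepsilon\to\infty$, uniformly over profiles. Put $\lambda_t=K/(8v(t-1))$ and $\Delta_t=2\lambda_t$, so that $h_t=\lambda_t/v(t-1)=o(1)$. For a sequence $\Phi$, write $\Phi'_t=\Phi(t)-\Phi(t-1)$. Definition 1 says that $\lambda_t\le(\varphi_v)'_t\le\Delta_t$.

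Since $v(t)^2$ grows at most linearly, $\sum_th_t=\infty$. Let $N$ be the first index with $\sum_{t\le N}h_t\ge X:=2/\varepsilon$. As $v(t)\le(1+h_t)v(t-1)$, we have $v(N)\le e^{X+1}v(0)$. The error term in Lemma 6 is therefore $o(v(0))$. Define

$$M_t=\prod_{s=1}^{t-1}\Bigl(1-\frac{\lambda_s}{v(s)}\Bigr)=(1+o(1))\exp\Bigl(-\sum_{s<t}h_s\Bigr),\qquad f_t=v(t-1)M_t.$$

Whenever $\Phi'_t\le\Delta_t$ for all $t\le N$, Lemma 6 yields

$$\frac1K\sum_k\bigl(R_{\tau^*}(k)-\mathbb E_k\Phi(\tau^*)\bigr)\ge(1-o(1))\sum_{t\le N}(\Delta_t-\Phi'_t)M_t-\Phi(0)-o(v(0)),\tag{2}$$

where the $k$-th regret is taken under $\mathbb P_k$.

Take $\Phi=(1-\varepsilon)\varphi_v$. A direct computation gives $f_t-f_{t+1}=(\Delta_t-(\varphi_v)'_t)M_t\ge0$. Also $(\varphi_v)'_tM_t\ge\lambda_tM_t=h_tf_t\ge h_tf_{N+1}$. The sum in (2) is thus at least

$$f_1-f_{N+1}+\varepsilon Xf_{N+1}\ge v(0).$$

The right side of (2) is at least $(\varepsilon-o(1))v(0)>0$, so some $\mathbb P_k$ satisfies the claim. ∎

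## 4. What Can Be Done in One Epoch?

Throughout this section and its proofs, the streams are fixed. The letter $C$ denotes constants that depend only on $\delta$ and $\kappa$. The notation $o(1)$ refers to $K\to\infty$ and $n/K\to\infty$, uniformly in everything else.

### 4.1 Branching and Promoting

Set

$$V=\sqrt{Kn},\qquad v=\kappa V,\qquad \eta=\frac1{\delta V},\qquad \rho=\frac1{8v},\qquad H=\frac{\delta^{10}V}{K}.$$

Then $\rho=\delta\eta/(8\kappa)$, $\eta K=o(1)$, $\eta^2n=1/(\delta^2K)$ and $H\to\infty$.

The algorithm contains two standard learners, described in Appendix B. The *safe learner* competes with all $K$ arms. The *baseline* competes with the safe learner and the current incumbents. Let $s_t$ and $b_t$ be their expected rewards in round $t$, given the past.

Arms that are not incumbents are *candidates*. Each candidate has a weight $p_k$, which is its probability of being tested. The weight behaves like a branching population that grows when the arm beats the baseline. Immigration costs $\rho$ per arm and per round. In return, the weight reaches the promotion level once the arm has gained about $v$ on average, however that gain is spread over time.

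A common rent $c_t$ keeps the total weight below $1$. The analysis needs this rent to be unaffected by a candidate until its promotion. It is therefore computed from rare reports, and any arm that reports is promoted. Each candidate also has a *scout*, a cheap test that removes arms whose weights would fluctuate too often to be tracked.

**Algorithm 2: $\mathrm{BP}(n,I)$.** Each candidate starts with weight $p_k=1/(2K)$, reference value $\bar p_k=p_k$, and its scout off. Let $x$ denote the total weight of the current candidates, and initialize $\hat x=x$. Round $t$ proceeds as follows.

1. **Prepare.** Set $c_t=2\cdot\mathbf 1\{\hat x\ge1-7\delta\}$. Each candidate tosses a coin with heads probability $\delta V/n$. On heads, if its scout is off, the scout is switched on with balance $0$.

2. **Play.** Draw one label:
   - *safe*, with probability $\delta$;
   - *base*, with probability $\delta$;
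   - *scout $k$*, with probability $\delta/K$ for each arm $k$;
   - *test $k$*, with probability $p_k$ for each candidate $k$;
   - *idle*, with the remaining probability.

   On *safe*, follow the safe learner. Play $k$ on *test $k$*, and on *scout $k$* if that scout is on. In all other cases follow the baseline. The safe learner receives feedback only on *safe*, and the baseline only on *base*. Put $\hat b_t=\mathbf 1\{\text{base}\}\,r(t)/\delta$.

3. **Update scouts.** Each scout that is on adds
$$g_{k,t}=\mathbf 1\{\text{scout }k\}\,y_{k,t}-\delta\hat b_t/K\in[-1/K,1]$$
to its balance. It switches off if the balance is negative. It switches off and records a *success* if the balance is at least $H$.

4. **Update weights.** For each candidate, compute
$$\tilde p_k=p_k+\eta\Bigl[\mathbf 1\{\text{test }k\}\bigl(r(t)-\tfrac12\bigr)-p_k\bigl(\hat b_t-\tfrac12+c_t\bigr)+\rho\Bigr].$$
If $\tilde p_k\ge\eta$, set $p_k=\tilde p_k$. Otherwise set $p_k=\eta$ with probability $\tilde p_k/\eta$, and $p_k=0$ with the remaining probability.

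5. **Report.** If $|p_k-\bar p_k|\ge\delta/K$, arm $k$ makes a *move*. With probability $K^{-1/2}$ it *reports* the move, which adds $\sqrt K(p_k-\bar p_k)$ to $\hat x$. After any move, set $\bar p_k=p_k$.

6. **Promote.** Promote every candidate that has $p_k\ge\delta^{-5}/K$, or has $\lceil\delta^{-14}\rceil$ successes, or has just reported. Subtract its $\bar p_k$ from $\hat x$, and discard its weight and scout.

7. **Check.** If $x>1-4\delta$ or $|\hat x-x|>2\delta$, declare a *failure*. Play all remaining rounds with a fresh safe learner that receives feedback in every round.

All random draws use fresh, independent randomness.

Let $\sigma$ be the round of failure, or $n$ if there is none. For $k\notin I$, let $\zeta_k$ be the minimum of $\sigma$ and the round in which $k$ is promoted. For $t\le\zeta_k$, let $p_k(t)$ be the weight after step 4.

### 4.2 Three Estimates

**Lemma 7 (Auxiliary learners).** *Let $\tau\le\sigma$ be a stopping time and let $J$ count the promotions up to $\tau$. For every arm $k$,*

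$$\mathbb E\sum_{t\le\tau}(y_{k,t}-s_t)\le4V/\sqrt\delta.$$

*A safe learner with feedback in every round has the bound $4V$. Both $\mathbb E\sum_{t\le\tau}(s_t-b_t)$ and $\mathbb E\sum_{t\le\tau}\mathbf 1\{k\text{ is an incumbent at the start of round }t\}(y_{k,t}-b_t)$ are at most*

$$\Gamma:=3\delta V+\frac V{\delta^3K}\bigl(|I|+\mathbb EJ\bigr).$$

**Lemma 8 (Few moves).** *For $k\notin I$, let $\Omega_k=\max_{0\le t'\le t\le\zeta_k}\sum_{t'<j\le t}(y_{k,j}-b_j)$. Then $\mathbb E\Omega_k^2\le CV^2$, and the expected number of moves of $k$ is at most $C$. The expected total number of reports is $o(K)$, and the probability of failure is $o(1)$.*

**Lemma 9 (Gain before promotion).** *For $k\notin I$, let $Y_t=\sum_{j\le t}(y_{k,j}-b_j-c_j)$ and $Y^*=\max_{0\le t\le\zeta_k}Y_t$. Then*

$$\mathbb EY^*\le v\,\mathbb P(k\text{ is promoted during the }n\text{ rounds})+10\sqrt\delta\,v.$$

Lemma 9 is the source of the sharp constant. Lemmas 8 and 9 both use obliviousness.

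### 4.3 Proof of Proposition 2

Put $\tau'=\tau\wedge\sigma$. In a round $t\le\sigma$, the expected reward given everything up to step 1 is

$$(1-\delta)b_t+\delta s_t+\sum_{\text{candidates }a}\Bigl(p_a(t-1)+\frac\delta K\mathbf 1\{\text{the scout of }a\text{ is on}\}\Bigr)(y_{a,t}-b_t).$$

*Weights.* Rounding is unbiased, so the conditional mean of $p_a(t)-p_a(t-1)$ is

$$\eta\bigl[p_a(t-1)(y_{a,t}-b_t-c_t)+\rho\bigr].\tag{3}$$

By optional stopping,

$$\mathbb E\sum_{t\le\tau\wedge\zeta_a}p_a(t-1)(y_{a,t}-b_t-c_t)\ge\frac{\mathbb Ep_a(\tau\wedge\zeta_a)}\eta-\frac{\delta V}{2K}-\rho n.$$

A promotion caused by the weight therefore earns at least $\delta^{-4}V/K$. Before failure, $c_t>0$ implies $x\ge1-9\delta$. Hence $\sum_ap_a(t-1)c_t\ge(1-9\delta)c_t$.

*Scouts.* The conditional mean of $g_{a,t}$ is $(\delta/K)(y_{a,t}-b_t)$. A scout's expected contribution is thus the expected sum of the final balances of its runs. Each run ends with balance at least $-1/K$, and at most $\delta V$ runs are started on average. A promotion caused by the scout earns at least $\delta^{-14}H=\delta^{-4}V/K$.

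The other promotions come from reports, and their expected number is $o(K)$. Altogether,

$$\mathbb E\sum_{t\le\tau'}r(t)\ge\mathbb E\sum_{t\le\tau'}\bigl[(1-\delta)b_t+\delta s_t+(1-9\delta)c_t\bigr]+\frac{V\,\mathbb EJ}{\delta^4K}-\frac{Kn}{8v}-2\delta V.$$

Subtracting the bracket from $y_{k,t}$ gives

$$(1-9\delta)(y_{k,t}-b_t-c_t)+8\delta(s_t-b_t)+9\delta(y_{k,t}-s_t).$$

Split the sum of $y_{k,t}-b_t-c_t$ at the promotion of $k$. Since $c_t\ge0$, Lemma 7 bounds its expectation by $\mathbb EY^*+\Gamma$, where $Y^*=0$ if $k\in I$. Lemma 7 also bounds the other two sums. The rounds after a failure add at most $4V\,\mathbb P(\text{failure})\le\delta V$. Thus

$$R_\tau(k)\le\mathbb EY^*+\Gamma+36\sqrt\delta\,V+3\delta V+\frac{Kn}{8v}-\frac{V\,\mathbb EJ}{\delta^4K}.$$

If $k$ is promoted during the full $n$ rounds, then $E$ occurs. Lemma 9, together with $V\le v$ and $\delta\le1/20$, completes the proof. ∎

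## 5. Conclusion

With many arms and oblivious rewards, the optimal regret under optional stopping is $\mathbb E\sqrt{K\tau}$ to first order. The table lists the leading constants when $K$ is large and the horizon is much larger than $K$.

| Horizon | Normalization | Earlier upper bound | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Any bounded stopping time | $\mathbb E\sqrt{K\tau}$ | – | $\mathbf 1$ | $\mathbf 1$ |
| Stopping time, $\mathbb E\tau\le T$ known | $\sqrt{KT}$ | – | $\mathbf{1/\sqrt2}$ | $\mathbf{1/\sqrt2}$ |
| Deterministic, unknown | $\sqrt{KT}$ | $2$ [17] | $1$ | $1/2$ |
| Deterministic, known | $\sqrt{KT}$ | $\sqrt2$ [13, 16] | $1/\sqrt2$ | $1/2$ |

In this limit, the price of optional stopping relative to a known horizon lies between $\sqrt2$ and $2$.

The exact constants for deterministic horizons are not determined here. The thresholds $C_\varepsilon$ are very large, so the algorithm is not meant for practical use. We also do not know whether the constant $1$ is compatible with logarithmic regret on stochastic instances.

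## References

1. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
2. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
3. P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
4. L. Besson and E. Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
5. W. Feller. Diffusion processes in genetics. Second Berkeley Symposium, 1951.
6. Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
7. A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
8. N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. FOCS, 2020.
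9. Z. Huang, K. Yi and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.
10. H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT, 2021.
11. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
12. T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
13. T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
14. H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. ICML, 2014.
15. M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
16. J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.
17. J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

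## Appendix A. Omitted Proofs

### A.1 Proof of Corollary 5

*Part 1.* The sequence $v(t)=\frac12\sqrt{K(t+t_0)}$ is a profile. Take $t_0=4C_\varepsilon^2K$, so that $v(0)=C_\varepsilon K$. Then $v(t)\le\frac12\sqrt{Kt}+C_\varepsilon K$ and $\psi_v(t)\le\frac12\sqrt{Kt}$. Theorem 3 gives the upper bound.

For the lower bound, take any $t_0\ge4C_\varepsilon^2K$ and apply (2) to $\Phi(t)=2(1-\varepsilon)v(t)\ge(1-\varepsilon)\sqrt{Kt}$. Here $\Phi'_t\le(1-\varepsilon)\Delta_t$. Also $h_t=1/(2(t-1+t_0))$, which gives $f_t=(1+o(1))v(0)$ for $t\le N$. Hence

$$\sum_{t\le N}(\Delta_t-\Phi'_t)M_t\ge2\varepsilon\sum_{t\le N}h_tf_t\ge(4-o(1))v(0).$$

The right side of (2) is then at least $v(0)$. Increasing $t_0$ makes this exceed any additive constant, so $c_K\ge1-\varepsilon$.

*Part 2.* The constant profile $v=\sqrt{KT/8}$ has $\mathbb E\varphi_v(\tau)\le\sqrt{KT/2}$, which gives the upper bound.

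For this profile, Section 3.4 uses the constant gap $\Delta=\sqrt{K/(2T)}$, so the rewards are i.i.d. up to round $N$, and $h_t=1/T$. By Lemma 6, some $k$ has $\mathbb E_k\tau^*\ge(1-o(1))(1-e^{-X})T$. The quantity $\mathbb E_k[\tau^*\wedge j]$ increases by at most $1$ with $j$. Some truncation $\tau=\tau^*\wedge j$ therefore satisfies

$$\min(\mathbb E_k\tau^*,T)-1\le\mathbb E_k\tau\le T.$$

Lemma 6 gives $R_\tau\ge\Delta\,\mathbb E_k\tau-o(\sqrt{KT})$. Since $X$ can be arbitrarily large, the lower bound follows.

*Part 3.* The upper bound is a case of Part 2. For the lower bound, fix $\gamma\in(0,1)$ and use $N=\lfloor(1-\gamma)T\rfloor$ and $\Delta_t=\frac12\sqrt{K/(T-t+1)}$ in Lemma 6. Then $\sum_th_t\le\frac12\log(1/\gamma)$ and $\Delta_t\exp(-\sum_{s<t}h_s)\ge\frac12\sqrt{K/T}$. Under $\mathbb P_k$, arm $k$ always has the largest mean, so $R_T(k)\ge R_{\tau^*}(k)$. The average of these regrets is at least $(\frac{1-\gamma}2-o(1))\sqrt{KT}$. ∎

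### A.2 The Increments of a Weight

Write $p=p_k(t-1)$ and $p'=p_k(t)$, with $t\le\zeta_k$. Then $p\le\delta^{-5}/K$. Step 4 has the form $\tilde p-p=\eta(\xi+e)$, where $|\xi|\le\frac12\mathbf 1\{\text{test }k\}$ and $|e|\le Cp+\rho=o(1)$.

By induction, $p\in\{0\}\cup[\eta,\infty)$. An arm of weight $0$ is not tested, so $\tilde p\ge0$. Moreover,

$$|\tilde p-p|\le\eta,\qquad|p'-p|\le2\eta,\qquad p'\le2\delta^{-5}/K.$$

Suppose that, under some conditioning that leaves the rounding draw independent, arm $k$ is tested with probability $\omega p$, where $0\le\omega\le1/\delta$. Then

$$\mathbb E(p'-p)^2\le\eta^2p\,(\omega/4+C/K)+C\eta^3.\tag{4}$$

Indeed, $\mathbb E(\xi+e)^2\le p(\omega/4+C/K)+\rho^2$. Rounding occurs only if $p\le2\eta$, and it adds variance $\tilde p(\eta-\tilde p)\le\eta|\tilde p-p|$. For such $p$ we have $\mathbb E|\tilde p-p|\le C\eta^2$.

Conditioning on the past corresponds to $\omega=1$. The total variance of one weight over the epoch is therefore at most $Cn\eta^2/K\le C/K^2$.

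### A.3 Proof of Lemma 8, "Few Moves"

Fix $k\notin I$ and drop it from the notation. Put

$$d_t=y_{k,t}-b_t,\qquad D_t=\sum_{j\le t}d_j,\qquad S_t=\sum_{j\le t}g_{k,j},\qquad W_t=S_t-\frac\delta KD_t.$$

The sum $S_t$ includes rounds in which the scout is off. Stopped at $\zeta$, the process $W$ is a martingale with $\mathbb EW_\zeta^2\le2\delta n/K\le CH^2$.

**Rises of $S$.** Suppose that $S_t-S_{t'}\ge2H$ with $t'<t\le\zeta$. For each integer $i\in[0,H]$, let $j_i$ be the last time in $[t',t]$ at which $S\le S_{t'}+i$. These times are distinct, since upward steps are at most $1$. On $(j_i,t]$, the path stays above $S_{j_i}$ and ends at least $H$ above it. So if the coin shows heads in round $j_i+1$, a success occurs in $(t',t]$, whether or not the scout was already on. There are at least $H$ such rounds.

Consider the run in which this scout is disabled and all other randomness is unchanged. No other component uses the scout's observations. The two runs therefore have the same path $S$ up to $\zeta$, and the modified path is independent of the scout's coins.

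On the modified path, select disjoint intervals with a rise of at least $2H$, always taking the earliest possible endpoint. Given this path, the intervals independently contain a suitable heads, each with probability at least

$$1-e^{-H\delta V/n}=1-e^{-\delta^{11}}.$$

Let $N'$ be the largest number of disjoint such intervals in $[1,\zeta]$. At most $\lceil\delta^{-14}\rceil$ successes occur by time $\zeta$, so

$$\mathbb P(N'\ge i)\le\mathbb P\bigl(\mathrm{Bin}(i,1-e^{-\delta^{11}})\le\lceil\delta^{-14}\rceil\bigr).$$

Hence $\mathbb EN'^2\le C$. Any rise of $S$ up to $\zeta$ is at most $(2H+1)(N'+1)$, so

$$\Omega\le\frac K\delta\Bigl[(2H+1)(N'+1)+2\max_{t\le\zeta}|W_t|\Bigr].$$

Doob's inequality gives $\mathbb E\Omega^2\le CV^2$.

**Moves.** The move times are stopping times, and they cut $[1,\zeta]$ into intervals. Each interval that ends in an upward move is of at least one of three types:

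- (a) $S$ rises by at least $2H$ on a subinterval;
- (b) $W$ deviates by at least $H$ from its value at the start of the interval;
- (c) every rise of $D$ within the interval is less than $4KH/\delta=4\delta^9V$.

There are at most $N'$ intervals of type (a). By Doob's inequality on each interval and the orthogonality of martingale increments, the expected number of type (b) is at most $4\mathbb EW_\zeta^2/H^2\le C$.

For type (c), let $U_t=(U_{t-1}+d_t)^+$, restarted from $0$ at the start of each interval. This process is predictable. Let $\mu_t$ be the martingale increment of the weight. By (3) and $U_t\ge U_{t-1}+d_t$,

$$p(t)e^{-\eta U_t}\le p(t-1)e^{-\eta U_{t-1}}+\eta\rho+e^{-\eta U_t}\mu_t.$$

On an interval of type (c), we have $p(t)(1-e^{-\eta U_t})\le8\delta^3/K\le\delta/(2K)$. The weight rises by at least $\delta/K$ over the interval, so summing over its rounds gives

$$\sum_t\bigl(\eta\rho+e^{-\eta U_t}\mu_t\bigr)\ge\frac\delta{2K}.$$

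One of the two parts of this sum is at least $\delta/(4K)$. Over the whole epoch, the first part totals at most $n\eta\rho\le C/K$. The second is a martingale of total variance at most $C/K^2$. The expected number of type (c) is therefore at most $C$.

Every move has size between $\delta/K$ and $2\delta/K$, and weights are nonnegative. So the number of downward moves is at most $1/(2\delta)$ plus twice the number of upward moves. This proves the bound on moves. The expected total number of reports is then at most $C\sqrt K$.

**Failure.** Let $\bar x$ be the sum of the reference values of the candidates, so that $|x-\bar x|\le\delta$. Up to $\sigma$, the difference $\hat x-\bar x$ is a martingale. Each move adds at most $\sqrt K(2\delta/K)^2$ to its variance, so the total variance is at most $C/\sqrt K$. Thus $|\hat x-x|$ exceeds $2\delta$ with probability $o(1)$.

Before failure, $x\ge1-5\delta$ implies $c_t=2$. By (3), the drift of $x$ in step 4 is then at most $\eta(K\rho-x)\le0$. The drift is always at most $2\eta$, and promotions only decrease $x$. To exceed $1-4\delta$, the martingale part of $x$ must therefore rise by at least $\delta-2\eta$.

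In one round, $|\sum_a(\tilde p_a-p_a)|\le C\eta$, and the independent roundings add variance at most $CK\eta^3$. The total variance is at most $Cn\eta^2\le C/K$, so this event also has probability $o(1)$. ∎

### A.4 Proof of Lemma 9, "Gain before Promotion"

**Removing arm $k$.** Define a *reduced run* in which $k$ has no weight and no scout, and is never promoted. Keep the same initial value of $\hat x$. Replace step 7 by stopping when the total weight $x^\circ$ exceeds $1-4\delta$, and let $\sigma^\circ\le n$ be the last round. Let $\mathcal G$ be the $\sigma$-field of this entire run.

We construct the true run from it, up to time $\zeta=\zeta_k$. An *idle* label in round $t$ is changed to *test $k$* with probability $p_k(t-1)/(1-3\delta-x^\circ_{t-1})$. This choice, and the rounding, scout and report draws of $k$, use randomness independent of $\mathcal G$.

Until its promotion, arm $k$ makes no report, and the observations from its tests and scout affect no other component. The construction therefore has the correct law. The two runs have the same $b_t$, $\hat b_t$ and $c_t$ for $t\le\zeta$, and $\zeta\le\sigma^\circ$. We use the reduced run to extend $Y$ up to $\sigma^\circ$.

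Define the $\mathcal G$-measurable quantities

$$\omega_t=\frac{\mathbf 1\{\text{idle in the reduced run}\}}{1-3\delta-x^\circ_{t-1}}\le\frac1\delta,\qquad z_t=\omega_t\bigl(y_{k,t}-\tfrac12\bigr)-\bigl(\hat b_t-\tfrac12+c_t\bigr).$$

Write $p_t=p_k(t)$, and let $\mathbb E_t$ denote expectation given $\mathcal G$ and the true run before round $t$. For $t\le\zeta$, arm $k$ is tested with conditional probability $\omega_tp_{t-1}$. Hence (4) applies with $\omega=\omega_t$, and

$$\mathbb E_t[p_t-p_{t-1}]=\eta(p_{t-1}z_t+\rho).$$

In the reduced run, $Q_t=\sum_{j\le t}(\omega_j-1)$ and $\sum_{j\le t}z_j-Y_t$ are martingales with increments bounded by $C$. Let $F\in\mathcal G$ be the event that both stay within $VK^{-1/4}$ of zero. By Doob's inequality, $\mathbb P(F^c)\le C/\sqrt K$.

**Truncation.** By Lemma 8, we can choose a constant $\Lambda$ such that $\mathbb E[\Omega_k\mathbf 1\{\Omega_k>\Lambda V\}]\le\delta V$. Consider the longest initial part of the reduced run on which no rise of $Y$ exceeds $\Lambda V$. Let $\bar Y\in[0,\Lambda V]$ be the maximum of $Y$ on that part.

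Since $c_t\ge0$, we have $Y^*\le\Omega_k$, and $\Omega_k\le\Lambda V$ implies $Y^*\le\bar Y$. Therefore

$$\mathbb EY^*\le\mathbb E[Y^*\wedge\bar Y]+\delta V.\tag{5}$$

**A backward recursion.** Work on $F$, fix $a\in(0,\bar Y]$, and let $N$ be the first time that $Y_t\ge a$. Given $\mathcal G$, this time is deterministic, and $\{Y^*\ge a\}=\{\zeta\ge N\}$. Define

$$u_N=\delta^6K,\qquad u_{t-1}=u_t(1+w_t),\qquad w_t=\eta z_t-\frac{\eta^2u_t(\omega_t+\delta)}8.$$

Backward induction gives $|w_t|\le C\eta$ and

$$0<u_t\le u_N\exp\Bigl(\eta\sum_{t<j\le N}z_j\Bigr)\le u_Ne^{(\Lambda+2)/\delta}\le CK.$$

In particular, $u_t|p_t-p_{t-1}|\le2\eta u_t=o(1)$. A second-order expansion and (4) now give, for $t\le\zeta\wedge N$,

$$\begin{aligned}\mathbb E_te^{-u_tp_t}&\le\exp\Bigl(-u_tp_{t-1}-u_t\eta(p_{t-1}z_t+\rho)+\frac{u_t^2\eta^2p_{t-1}(\omega_t+\delta)}8+Cu_t^2\eta^3\Bigr)\\&\le\exp\bigl(-u_{t-1}p_{t-1}-(1-\delta)\eta\rho u_t\bigr).\end{aligned}$$

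The last step uses $Cu_t\eta^2=o(\rho)$.

We iterate this bound. The event $\{\zeta\ge t\}$ is known before round $t$, and $u_Np_N\le2\delta$ on $\{\zeta\ge N\}$. With $\Sigma=\sum_{t=1}^Nu_t$, we obtain

$$\mathbb P(Y^*\ge a\mid\mathcal G)\le\exp\Bigl(2\delta-\frac{u_0}{2K}-(1-\delta)\eta\rho\Sigma\Bigr).\tag{6}$$

**The recursion telescopes.** We have $\log(1+w_t)\ge w_t-C\eta^2$ and $n\eta^2=o(1)$. On $F$, it follows that

$$\log\frac{u_0}{u_N}\ge\eta a-\frac{\eta^2}8\sum_{t\le N}u_t(\omega_t+\delta)-o(1).$$

Summation by parts gives

$$\sum_{t\le N}(\omega_t-1)u_t=Q_Nu_N+\sum_{t\le N}Q_{t-1}(u_{t-1}-u_t)\le VK^{-1/4}(u_N+C\eta\Sigma).$$

Since $\eta V=1/\delta$ and $\eta u_N=o(1)$, these two bounds yield

$$(1+2\delta)\frac{\eta^2}8\Sigma\ge\eta a-\log\frac{u_0}{u_N}-o(1).$$

Put $v'=v/(1-3\delta)$ and $\beta=1/(\eta v')\le\delta$. Because $\rho=1/(8v)$ and $(1-3\delta)(1+2\delta)\le1-\delta$,

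$$(1-\delta)\eta\rho\Sigma\ge\beta(1+2\delta)\frac{\eta^2}8\Sigma\ge\frac a{v'}-\beta\log\frac{u_0}{u_N}-o(1).$$

Finally, $\log(u_0/u_N)\le u_0/K+6\log(1/\delta)$, and $\beta u_0/K\le u_0/(2K)$. Substituting in (6), we get on $F$

$$\mathbb P(Y^*\ge a\mid\mathcal G)\le e^{\gamma-a/v'}\quad(0\le a\le\bar Y),\qquad\gamma=3\delta+6\delta\log(1/\delta).\tag{7}$$

**Integration.** Integrate (7), and then use it once more at $a=\bar Y$. On $F$,

$$\mathbb E[Y^*\wedge\bar Y\mid\mathcal G]\le\gamma v'+v'\bigl(1-e^{\gamma-\bar Y/v'}\bigr)^+\le\gamma v'+v'\,\mathbb P(Y^*<\bar Y\mid\mathcal G).$$

If $Y^*<\bar Y$, then $\zeta<n$, so $k$ is promoted or the run fails. Failure and $F^c$ both have probability $o(1)$. Together with (5), this gives

$$\mathbb EY^*\le v'\,\mathbb P(k\text{ is promoted})+\gamma v'+2\delta V.$$

For $\delta\le1/20$, we have $(v'-v)+\gamma v'+2\delta V\le10\sqrt\delta\,v$. ∎

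## Appendix B. The Auxiliary Learners

We prove Lemma 7 with one construction. Its parameters are $\beta>0$, $\lambda_0\ge0$ and a feedback probability $\pi$.

Each expert $i$ has a score $G_i$, equal to $0$ on arrival. A dummy expert has the fixed score $\lambda_0$. With sums that include the dummy, define

$$\Psi=\min_{\lambda>\max_iG_i}\Bigl[\lambda+\sum_i\frac{\beta^2}{\lambda-G_i}\Bigr].$$

At the minimizer, the numbers $q_i=\beta^2/(\lambda-G_i)^2$ sum to $1$. The learner follows the real expert $i$ with probability $w_i=q_i/(1-q_{\rm dummy})\ge q_i$.

Put $\hat\ell_i=(1-r(t))/(\pi w_i)$ if $i$ is followed in a feedback round, and $\hat\ell_i=0$ otherwise. Let $\bar\ell=\sum_{i\text{ real}}w_i\hat\ell_i$, give the dummy the loss $\bar\ell$, and add $\bar\ell-\hat\ell_i$ to every score. At a bounded stopping time, the expected score of a real expert, taken to be $0$ before it arrives, equals the expected regret against it since its arrival. This score is at most $\Psi$.

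To bound the growth of $\Psi$, evaluate the new potential at $\lambda+\bar\ell$. We have $\sum_iq_i\hat\ell_i=\bar\ell$, and

$$\frac1{z+\ell}\le\frac1z-\frac\ell{z^2}+\frac{\ell^2}{z^3}\qquad(z>0,\ \ell\ge0).$$

So $\Psi$ increases by at most $\beta^{-1}\sum_iq_i^{3/2}\hat\ell_i^2$. For every expert, including the dummy, the conditional mean of $\hat\ell_i^2$ is at most $1/(\pi q_i)$. With $j$ real experts, the expected increase is therefore at most $\sqrt{j+1}/(\pi\beta)$. If $\lambda_0>0$, adding an expert increases $\Psi$ by at most $\beta^2/\lambda_0$.

**The safe learner.** Use the $K$ arms as experts, with $\lambda_0=0$ and $\beta=\sqrt{n/(2\pi)}$. Initially $\Psi=2\beta\sqrt{K+1}$. Hence

$$\mathbb E\Psi_\tau\le2\sqrt{2(K+1)n/\pi}\le4V/\sqrt\pi.$$

Take $\pi=\delta$, or $\pi=1$ after a failure.

**The baseline.** Use the safe learner and the incumbents as experts, with $\pi=\delta$, $\lambda_0=\delta V$ and $\beta=\sqrt n$. The dummy alone has $\Psi=\delta V+2\sqrt n$. With $j=1+|I|+J$,

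$$\mathbb E\Psi_\tau\le\delta V+2\sqrt n+\mathbb E\Bigl[\frac{jn}{\delta V}+\frac{\sqrt{n(j+1)}}\delta\Bigr].$$

Now $n/V=V/K$ and $\sqrt{n(j+1)}/\delta\le\delta V+(j+1)V/(4\delta^3K)$. For large $K$, this gives $\mathbb E\Psi_\tau\le\Gamma$. ∎
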